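# MF-Prox: A Harmonic Law for Mixed-Fidelity Gradients in Deterministic Optimization with Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods such as CE-LoRA make the backward pass cheaper by accepting a relative error in the gradient, and this error can be adjusted at every step. This paper determines what an arbitrary mixture of accurate and approximate gradients is worth. Suppose that the $k$-th most accurate of $N$ gradient calls has squared relative error at most $1-\delta_k$, with $\delta_k$ bounded away from zero. We consider deterministic, full-batch, dimension-free optimization with exact loss values, initial gap $\Delta$, an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian. Put $M=\Delta\sqrt\rho\,\epsilon^{-3/2}$. For small $\epsilon$, the worst-case threshold for finding an $\epsilon$-stationary point is

$$
\sum_{M<k\le N}\frac1k\Big(1+\frac2\pi\arcsin\sqrt{\delta_k}\Big)=\log\frac{L}{\sqrt{\rho\epsilon}} .
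$$

Our **M**ixed-**F**idelity **Prox**imal method (**MF-Prox**) succeeds once the sum exceeds the threshold by a constant times $\log^{3/4}N$. Every deterministic method fails once the sum falls short by a constant times $\log\log N$. In particular, if every $\tau$-th gradient is exact and the others have a fixed $\delta$, the optimal slowdown is $\tau^{\arccos(\sqrt\delta)/\pi}$, up to a factor $\epsilon^{o(1)}$ and until an explicit saturation point.

## 1 Introduction

Low-rank adaptation (LoRA) [2] trains few parameters, but its backward pass still multiplies by every frozen weight matrix. CE-LoRA, due to Chen, He, Hu, Yuan and Yuan [1], replaces these products by cheaper approximations. Its analysis describes the resulting gradient $\hat g$ by one number $\delta\in(0,1]$, through the condition $\|\hat g-g\|^2\le(1-\delta)\|g\|^2$. We call $\delta$ the *fidelity*.

The fidelity need not be constant. The sparsity level can be changed at any step. CE-LoRA also refreshes its index sets every $\tau$ steps, at a cost that its authors equate with a dense product, and that cost could instead pay for an exact backward pass. An analysis with a single $\delta$ gives no credit for such steps. This leads to the question:

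> *Given any collection of backward passes of different fidelities, how much optimization can they accomplish, and how should they be combined?*

We answer it for losses with Lipschitz Hessian, where $\Theta(\epsilon^{-7/4})$ exact gradients are necessary and sufficient [8, 10]. Sort the calls from most to least accurate. The $k$-th call then enters with weight $1/k$, through the angle by which it can miss the true gradient. Neither the worst nor the average fidelity determines the complexity.

The reason is a separation of time scales. Slow components of a trajectory need only infrequent measurements, so the rare accurate calls can be reserved for them. MF-Prox does this with two operations. *Step lengthening* turns many short implicit steps into one long step. *Fidelity transfer* uses a few better gradients to raise the fidelity of a long step computed from worse ones. The lower bound represents each call by a rational function, and only the accurate calls carry the poles that correspond to slow scales.

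Our contributions are as follows. All of them concern deterministic full-batch optimization with worst-case errors.

- We propose MF-Prox and give a sufficient condition for it to find a stationary point of a loss with Lipschitz gradient and Hessian, from any list of fidelities bounded away from zero (Theorem 4.4).
- We prove that this condition is necessary up to lower-order terms, for every deterministic algorithm in high dimension (Theorem 4.5). The same law holds for strongly convex quadratics (Corollary 4.6).
- We determine the value of periodic exact gradients, and we characterize the mixtures that preserve the exponent $7/4$ (Section 5).

## 2 Preliminaries

### 2.1 Oracle Model

Let $f:\mathbb R^d\to\mathbb R$ be the loss. A *forward call* at $x$ returns $f(x)$. A *backward call of fidelity $\delta$* returns any vector $\hat g$ with

$$
\|\hat g-\nabla f(x)\|^2\le(1-\delta)\|\nabla f(x)\|^2. \tag{1}
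$$

This is the gradient-error assumption of [1] without sampling noise. The angle between $\hat g$ and $\nabla f(x)$ is at most $\arccos\sqrt\delta$.

A *budget* is a list $1\ge\delta_1\ge\dots\ge\delta_N\ge\underline\delta>0$. An algorithm knows the budget and the problem parameters. It may spend each entry once, in an order that it chooses adaptively. Its goal is to output $x$ with $\|\nabla f(x)\|\le\epsilon$.

### 2.2 The Harmonic Sum

For $M\ge1$, define

$$
\gamma(\delta)=1+\frac2\pi\arcsin\sqrt\delta,\qquad S(M)=\sum_{M<k\le N}\frac{\gamma(\delta_k)}k .
$$

The function $\gamma$ increases from $1$ to $2$ and satisfies $|\gamma(a)-\gamma(b)|\le\sqrt{|a-b|}$. For $1\le M\le N$,

$$
\Big|S(M)-\int_M^N\gamma(\delta_{\lceil x\rceil})\frac{dx}x\Big|\le4. \tag{2}
$$

Let $\Delta$ be the initial gap, and let $L$ and $\rho$ be the Lipschitz constants of the gradient and Hessian. Unless stated otherwise, we set

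$$
M=\Delta\sqrt\rho\,\epsilon^{-3/2},\qquad \kappa=L/\sqrt{\rho\epsilon}.
$$

Informally, the task consists of $M$ consecutive quadratic problems of condition number $\kappa$.

## 3 MF-Prox: A Mixed-Fidelity Proximal Method

The method uses the parameters

$$
\zeta=(\log N)^{-1/2},\quad \delta_*=\underline\delta/2,\quad R=\tfrac16\sqrt{\zeta\epsilon/\rho},\quad \chi=1+240/\delta_*^3,\quad F=\zeta^{-9/\zeta},\quad P=F^4M .
$$

### 3.1 Certified Steps

MF-Prox runs in epochs. Within an epoch we translate its base point to the origin. The analysis uses the model

$$
q(y)=f(0)+\langle g_0,y\rangle+\tfrac12\langle y,Hy\rangle,\qquad g_0=\nabla f(0),\quad H=\nabla^2f(0)+2\rho RI .
$$

The algorithm does not know $H$, which may be indefinite. It accesses $f$ through two routines.

- **Query$(y)$** spends an entry $\delta_k$ at $y$ and sets $w=\hat g/\delta_k$. If $\|w\|\le\epsilon/2$, the algorithm outputs $y$ and halts. Otherwise the routine returns $w$.
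- **Test$(v)$** evaluates $f(\pm Rv/\|v\|)$. If one value is at most $f(0)-\rho R^3/2$, the epoch is abandoned and that point becomes the next base point. Otherwise $v$ *passes*. The zero vector always passes.

Define

$$
Q_\delta(h,u)=\|h\|^2-2\langle h,u\rangle+\delta\|u\|^2 .
$$

Condition (1) is equivalent to $Q_\delta(\nabla f(x),\hat g/\delta)\le0$.

For $B\ge1$, an **$(\eta,\delta,B)$-step** is a procedure with the following guarantee. On any input $x$ with $\|x\|+\eta\|g_0\|\le R/B$, it is either interrupted by one of the two routines or returns $u$ with

$$
Q_\delta\big(\nabla q(x-\eta u),\,u\big)\le0 .
$$

Thus it performs an approximate implicit gradient step of length $\eta$ and fidelity $\delta$.

### 3.2 Step Lengthening

**Lengthen** takes an $(\eta,\delta,B)$-step and a real number $T\ge1$. Put

$$
\gamma=\gamma(\delta-\zeta)=1+2\beta,\quad r=1-1/T,\quad \eta'=\eta T^\gamma,\quad n=\lceil1040\,T/\zeta^2\rceil .
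$$

Let $\sum_j a_jz^j=(1-rz)^{-\gamma}$ and $\theta_t=T^{-\gamma}\sum_{j\le t}a_j\in(0,1]$. On input $x$, compute for $t=0,\dots,n-1$

$$
x_t=x-\frac\eta{\theta_t}\sum_{j<t}a_{t-j}\theta_ju_j,\qquad u_t=\mathrm{step}(x_t),\qquad y_t=x_t-\eta u_t. \tag{3}
$$

Return $(x-\bar y)/\eta'$, where $\bar y=\sum_t\theta_ty_t/\sum_t\theta_t$.

The procedure also runs tests. For a reference point $y_*$, define

$$
u_*=(x-y_*)/\eta',\quad u'_t=\theta_tu_t-u_*,\quad p=(1-rz)^{-\beta}u',\quad v=(1-rz)^{-1}p, \tag{4}
$$

where power series act on sequences by causal convolution. Test $p_t$ and $v_t$ for $y_*=0$ immediately after iteration $t$. Before returning, test all $p_t$ and $v_t$ for $y_*=\bar y$.

### 3.3 Fidelity Transfer

Lengthening cannot improve fidelity. A more accurate gradient at the end of a long step does not suffice either, because the long step was not taken along that gradient. We therefore feed a small part of the accurate gradient into the next attempt and average the results.

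**Transfer** takes an $(\eta,\delta,B)$-step and backward calls of fidelity at least $\delta+\chi\zeta$. Put $s=\delta_*^2/40$, $\eta'=(1+s)\eta$, $n=\lceil12/\zeta\rceil$ and $w_0=0$. On input $x$, compute for $i=1,\dots,n$

$$
x_i=x-s\eta w_{i-1},\quad u_i=\mathrm{step}(x_i),\quad y_i=x_i-\eta u_i,\quad \mathrm{Test}(y_i),\quad w_i=\mathrm{Query}(y_i). \tag{5}
$$

Let $\bar y$ be the mean of the $y_i$. Test each $y_i-\bar y$, and return $(x-\bar y)/\eta'$.

### 3.4 Algorithm

Put $\sigma_j=\delta_*+j\zeta$. Class $0$ consists of all $N_0=N$ entries. For $j\ge1$, class $j$ consists of the $N_j$ entries with $\delta_k\ge\sigma_{j-1}+\chi\zeta$. The classes are nested. Let $m$ be the last index with $N_m\ge P$. Set $T_j=N_j/N_{j+1}$ for $j<m$, and $T_m=N_m/P$.

> **Algorithm 1: MF-Prox**
>
> **Build the step.**
> 1. Start with Query on class $0$, viewed as a step of length $\eta_0$ and fidelity $\sigma_0+\zeta$.
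> 2. For $j=0,\dots,m$: apply Lengthen with $T_j$, giving fidelity $\sigma_j$. If $j<m$, then apply Transfer with class $j+1$, giving fidelity $\sigma_{j+1}+\zeta$.
>
> **Repeat epochs until Query halts.**
>
> 3. Translate the base point to $0$, and set $G=\|\mathrm{Query}(0)\|$ using class $0$.
> 4. Choose $\eta_0$ so that the final step has length $\eta=R/(2FG)$.
> 5. Compute $u=\mathrm{step}(0)$, run Test$(-\eta u)$, and move the base point to $-\eta u$.

### 3.5 Complexity Analysis

Table 1 summarizes Lemmas A.4 and A.5. The number of accurate calls made by one Transfer does not depend on the length of the step.

| Operation | Length | Fidelity | Inner steps | Additional backward calls |
|---|---|---|---|---|
| Lengthen | $\eta\to\eta T^{\gamma(\delta-\zeta)}$ | $\delta\to\delta-\zeta$ | $O(T/\zeta^2)$ | none |
| Transfer | $\eta\to(1+s)\eta$ | $\delta\to\delta+2\zeta$ | $O(1/\zeta)$ | $O(1/\zeta)$ |

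*Table 1: Effect and cost of the two operations.*

## 4 Convergence Analysis

The results use three assumptions.

**Assumption 4.1 (Initial Gap).** The initial point is $0$, and $f(0)-\inf f\le\Delta$.

**Assumption 4.2 (Smoothness).** The gradient of $f$ is $L$-Lipschitz, and its Hessian is $\rho$-Lipschitz in operator norm.

**Assumption 4.3 (Gradient Error).** Forward calls are exact. A backward call that spends entry $k$ satisfies (1) with $\delta=\delta_k$. The errors are otherwise arbitrary.

**Theorem 4.4 (Upper Bound).** *There is a constant $C$, depending only on $\underline\delta$, with the following property. Under Assumptions 4.1–4.3, if $N\ge2$, $M\ge1$, $\kappa\ge1$ and*

$$
S(M)\ge\log\kappa+C\log^{3/4}N,
$$

*then MF-Prox outputs a point with $\|\nabla f\|\le\epsilon$. It stays within the budget and makes $O(N)$ forward calls.*

**Theorem 4.5 (Lower Bound).** *There is an absolute constant $C'$ with the following property. Suppose that $N\ge16$, $M\ge C'$ and*

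$$
S(M)\le\log\kappa-C'\log\log N .
$$

*Consider any deterministic algorithm that respects the budget and whose number of forward calls is bounded independently of the dimension. In some dimension there are a loss and oracle answers satisfying Assumptions 4.1–4.3 for which its output has $\|\nabla f\|>\epsilon$.*

**Corollary 4.6 (Quadratics).** *Let $N\ge16$. Consider reducing the gradient norm of a $\mu$-strongly convex, $L$-smooth quadratic by a factor of $16$, under Assumption 4.3. A deterministic algorithm can do so if $S(1)\ge\log(L/\mu)+C\log^{3/4}N$. No algorithm of the kind in Theorem 4.5 can guarantee it if $S(1)\le\log(L/\mu)-C'\log\log N$.*

For this task, a budget is therefore worth

$$
N^{1\pm o(1)}\exp\Big(-\frac1\pi\sum_{k=1}^N\frac{\arccos\sqrt{\delta_k}}{k}\Big)
$$

exact gradients. Appendix A contains all proofs.

## 5 Consequences for Refresh Schedules

In this section $\Delta,L,\rho,\underline\delta$ are fixed, $\epsilon\to0$, and Assumptions 4.1–4.3 hold. Complexity is meant in the deterministic, dimension-free, worst-case sense of Section 4.

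**Corollary 5.1 (Periodic Exact Gradients).** *Fix $\delta\in(0,1)$, and let $\tau=\tau(\epsilon)$ be any positive integer. If every $\tau$-th backward call is exact and the others have fidelity $\delta$, the optimal number of backward calls is*

$$
\epsilon^{-7/4+o(1)}\cdot\min\big\{\tau,\ \epsilon^{-1/(2\gamma(\delta))}\big\}^{\arccos(\sqrt\delta)/\pi}.
$$

| Squared relative error $1-\delta$ | $0.9$ | $0.5$ | $0.1$ | $0.01$ |
|---|---|---|---|---|
| Slowdown before saturation | $\tau^{0.398}$ | $\tau^{0.25}$ | $\tau^{0.102}$ | $\tau^{0.032}$ |

*Table 2: Exponents in Corollary 5.1. The first column corresponds to the empirical error bound reported in [1].*

Discarding the approximate gradients would cost a factor $\tau$. At every fixed positive fidelity, using them reduces the exponent of $\tau$ below $1/2$. Beyond the saturation point, the exact gradients no longer improve the exponent of $\epsilon$.

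**Corollary 5.2 (Preserving the Exact-Gradient Exponent).** *Consider budgets of size $N=\epsilon^{-7/4+o(1)}$. They can be made sufficient by repeating each entry $N^{o(1)}$ times if and only if, for every fixed $\delta<1$, at least $N^{1-o(1)}$ entries have fidelity at least $\delta$.*

## 6 Related Works

**Approximate Backpropagation.** CE-LoRA [1] supplies our error model and the motivating refresh schedule. Its convergence theorem treats stochastic gradients with a single fidelity. Randomized automatic differentiation [17] and unbiased vector-Jacobian sketches [18] introduce zero-mean errors, whereas (1) permits persistent bias.

**Inexact Gradients.** The relative-error model goes back to Polyak [3], and Gannot [4] analyzes it in the frequency domain. Kornilov et al. [5] and Vasin et al. [6] retain the accelerated strongly convex rate when every gradient has relative error $O(\sqrt{\mu/L})$. Time-varying accuracy has been studied for proximal gradient methods [12], tunable oracles [13] and Krylov methods [14]. Those works control the error of specified methods. Our contribution is the dependence of the minimax complexity on an entire list of unequal relative errors.

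**Nonconvex Complexity.** With exact gradients, the rate $\epsilon^{-7/4}$ is attained in [7] up to a logarithm and in [8] without it. Zhou [10] proved the matching deterministic lower bound, improving on [9], and Zhang et al. [11] extended it to randomized algorithms. Our curvature tests follow the "convex until proven guilty" idea of [7]. Our lower bound uses resisting oracles [9, 19], gated couplings as in [9], and Zhou's idea of chaining quadratic blocks through a hidden readout. The new component is a block that is hard for all fidelities at once.

**Other Techniques.** Inexact implicit steps as building blocks come from the hybrid proximal framework [15]. Correcting a cheap solver with accurate residuals is the principle of iterative refinement [21]. The fractional kernel in (3) is a discrete version of Bode's constant-phase loop [16].

## 7 Conclusion

For deterministic full-batch optimization with Lipschitz Hessian and fidelities bounded away from zero, one harmonic sum determines the value of a budget, up to subpolynomial factors.

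The lower bound concerns the worst errors allowed by (1), and the errors of a particular network may be milder. MF-Prox stores past gradients and has a large overhead, so we make no claim about its practical speed or memory use. We have not treated sampling noise, randomized lower bounds, or convex losses without Hessian smoothness.

## A Missing Proofs

### A.1 Upper Bound

Since $S(M)\le2\log N$, the hypothesis of Theorem 4.4 forces $\log^{1/4}N\ge C/2$. We may therefore assume that $\zeta$ is smaller than any required constant depending on $\underline\delta$. We begin with five lemmas.

**Lemma A.1.** *Let $0<\delta\le1$.*

(a) *If $Q_\delta(h,u)\le0$, then $\frac\delta2\|u\|\le\|h\|\le2\|u\|$, and $Q_{\delta'}(h,u)\le0$ for all $\delta'\le\delta$.*

(b) *If $Q_\delta(g,u)\le0$ and $\|h-g\|\le\sigma\|u\|$ with $\sigma\le1$, then $Q_{\delta-3\sigma}(h,u)\le0$.*

(c) *If $Q_\delta(h,u)\le\sigma(\|h\|^2+\|u\|^2)$ with $0\le\sigma\le1/10$, then $Q_{\delta-10\sigma}(h,u)\le0$.*

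*Proof.* Part (a) follows from $\|h\|^2+\delta\|u\|^2\le2\langle h,u\rangle$. For (b), write $Q_\delta(g,u)=\|g-u\|^2-(1-\delta)\|u\|^2$ and use the triangle inequality. In (c), the hypothesis forces $\|h\|\le3\|u\|$, so its right side is at most $10\sigma\|u\|^2$. ∎

By (a), any point output by Query has $\|\nabla f\|\le\epsilon$.

**Lemma A.2.**

(a) *If $\|y\|\le R$, then $f(y)\le q(y)$ and $\|\nabla f(y)-\nabla q(y)\|\le\zeta\epsilon/12$. If $v$ passes, then $\langle v,Hv\rangle\ge0$.*

(b) *Suppose $\|y\|\le R$ and Query$(y)$ returns $w$ using entry $k$. Then $Q_{\delta_k-\zeta}(\nabla q(y-\eta_0w),w)\le0$ for every $0\le\eta_0\le\zeta/(12L)$. Hence Query is an $(\eta_0,\delta_k-\zeta,1)$-step.*

(c) *Suppose $y=x-\eta u$ passes and $Q_{\delta_*}(\nabla q(y),u)\le0$. Then $\eta\|u\|\le5D/\delta_*$, where $D=\|x\|+\eta\|g_0\|$.*

*Proof.* (a) The first two claims follow from Taylor's theorem and $3\rho R^2=\zeta\epsilon/12$. If $\langle v,Hv\rangle<0$, the two tested values have mean at most $f(0)-\rho R^3+\rho R^3/6$, so the test fails.

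(b) We have $\|w\|>\epsilon/2$, and $\kappa\ge1$ gives $\|H\|\le2L$. Thus $\|\nabla q(y-\eta_0w)-\nabla f(y)\|\le\zeta\|w\|/3$. Apply Lemma A.1(b).

(c) Put $h=g_0+Hy$ and $U=\eta\|u\|$. The test gives $\eta\langle h,u\rangle\le\langle h,x\rangle-\langle g_0,y\rangle$. Therefore

$$
\tfrac{\delta_*}2U^2\le2U\|x\|+\eta\|g_0\|(\|x\|+U)\le2UD+D^2/4,
$$

which implies the claim. ∎

For finite sequences of vectors, inner products, squared norms and $Q_\delta$ are summed over time.

**Lemma A.3.** *Let $0\le r<1$, $0\le\beta<1/2$ and $\psi=\pi\beta$. Let $A$ be causal convolution with $(1-rz)^{-\beta}$ on sequences of length $\ell$. Then*

$$
\langle h,u\rangle\le\cos\psi\,\langle A^{-1}h,Au\rangle+\sin\psi\,\|h\|\|u\|.
$$

*Proof.* Let $\mathcal A$ be the same convolution on square-summable sequences indexed by $\mathbb N$. It is bounded and invertible. We use two standard facts about Toeplitz operators [20]: $T(\bar a)T(b)=T(\bar ab)$ for bounded analytic symbols $a,b$, and the operator norm is at most the supremum of the symbol.

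The symbol of $\mathcal A^{-\top}\mathcal A$ is thus $(1-r\bar z)^\beta/(1-rz)^\beta$. On $|z|=1$ it equals $e^{i\vartheta}$ with $|\vartheta|\le\psi$. Since $|1-e^{i\vartheta}\cos\psi|\le\sin\psi$,

$$
\|I-\cos\psi\,\mathcal A^{-\top}\mathcal A\|\le\sin\psi .
$$

Pad $Au$ with zeros and apply $\mathcal A^{-1}$. The result has the form $(u,e)$ for some tail $e$. Since $\mathcal A^{-\top}$ is upper triangular, $\mathcal A^{-\top}\mathcal A(u,e)=(A^{-\top}Au,0)$. Hence

$$
\|u-\cos\psi\,A^{-\top}Au\|^2+\|e\|^2\le\sin^2\psi\,(\|u\|^2+\|e\|^2).
$$

It follows that $\|u-\cos\psi\,A^{-\top}Au\|\le\sin\psi\,\|u\|$. Take the inner product with $h$. ∎

**Lemma A.4.** *For $\zeta<\delta\le1$, Lengthen turns an $(\eta,\delta,B)$-step into an $(\eta T^{\gamma(\delta-\zeta)},\,\delta-\zeta,\,10^5\zeta^{-3}B)$-step.*

*Proof.* **A basic inequality.** Fix a reference point $y_*$. Suppose that the first $\ell$ inner steps had valid inputs and that the corresponding vectors in (4) pass. Put

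$$
h_t=\nabla q(y_t),\quad h_*=\nabla q(y_*),\quad h'_t=\theta_t(h_t-h_*),
$$

$$
Y^2=\|h_*\|^2+\|u_*\|^2,\qquad Z^2=\sum_{t<\ell}\big(\|h'_t\|^2+\|u'_t\|^2\big).
$$

By (3) and the definition of $\theta_t$,

$$
\theta_t(y_t-y_*)=-\eta\sum_{j\le t}a_{t-j}u'_j. \tag{6}
$$

Thus $A^{-1}h'=-\eta Hv$ and $Au'=p$. With $v_{-1}=0$ we have $p_t=v_t-rv_{t-1}$, so

$$
2\langle Hv_t,p_t\rangle=\langle v_t,Hv_t\rangle-r^2\langle v_{t-1},Hv_{t-1}\rangle+\langle p_t,Hp_t\rangle .
$$

The tests make the sum over $t<\ell$ nonnegative. Lemma A.3, with $\sin^2\psi=\delta-\zeta$, then gives

$$
Q_\delta(h',u')\ge(\|h'\|-\sin\psi\,\|u'\|)^2+\zeta\|u'\|^2\ge\tfrac\zeta3Z^2. \tag{7}
$$

On the other hand, the inner steps guarantee

$$
\sum_{t<\ell}Q_\delta(\theta_th_*+h'_t,\ u_*+u'_t)\le0. \tag{8}
$$

We will expand (8), using that the symmetric bilinear form of $Q_\delta$ has norm at most $2$.

**All inner inputs are valid.** We use induction on $\ell$, with $y_*=0$. Put $D'=\|x\|+\eta'\|g_0\|$, so that $Y\le D'/\eta'$. By (7) and (8), $\frac\zeta3Z^2\le4\sqrt\ell\,YZ+2\ell Y^2$. Hence $Z\le13\sqrt\ell\,Y/\zeta$.

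The coefficients satisfy $ra_{i-1}\le a_i\le\frac{i+1}ia_{i-1}$. We claim that

$$
\ell a_j\le\frac{4n}T\sum_{i\le\ell}a_i\qquad(j\le\ell<n). \tag{9}
$$

If $j\ge\ell/2$, the terms with $i\le j$ sum to at least $ja_j/2$. If $j<\ell/2$, the terms with $j\le i\le\ell$ sum to at least

$$
a_j\sum_{i\le\ell-j}r^i\ge a_j\frac\ell{2n}\sum_{i<n}r^i\ge a_j\frac{\ell T}{4n}.
$$

This proves (9). Now (3) can be written as

$$
x_\ell=\frac{\eta'}{\sum_{i\le\ell}a_i}\Big(u_*-\sum_{j<\ell}a_{\ell-j}u'_j\Big).
$$

Cauchy–Schwarz and (9) give

$$
\|x_\ell\|+\eta\|g_0\|\le\Big(2+\frac{52n}{T\zeta}\Big)D'\le10^5\zeta^{-3}D'\le R/B .
$$

**The output is certified.** Take $y_*=\bar y$ and $\ell=n$, so that the output is $u_*$. We have $\sum_{t\ge0}(1-\theta_t)=T^{-\gamma}\sum_jja_j\le2T$. The definition of $\bar y$ and (6) give

$$
\sum_th'_t=0,\qquad\sum_j\theta_{n-1-j}u'_j=0 .
$$

Consequently $\|\sum_ju'_j\|\le\sqrt{2T}\,Z$.

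Put $h''_t=h'_t-(1-\theta_t)h_*$. Then $\|\sum_th''_t\|\le2TY$, and (7) gives $Q_\delta(h'',u')\ge\frac\zeta3Z^2-4\sqrt{2T}\,YZ$. Expanding (8) around the constant pair $(h_*,u_*)$ yields

$$
nQ_\delta(h_*,u_*)\le8TY^2+8\sqrt{2T}\,YZ-\tfrac\zeta3Z^2\le104\,TY^2/\zeta .
$$

Thus $Q_\delta(h_*,u_*)\le\zeta Y^2/10$, and Lemma A.1(c) applies. ∎

**Lemma A.5.** *For $\delta\ge\delta_*$, Transfer turns an $(\eta,\delta,B)$-step into a $((1+s)\eta,\,\delta+2\zeta,\,12B/\delta_*)$-step.*

*Proof.* Put $D'=\|x\|+\eta'\|g_0\|$, $h_i=\nabla q(y_i)$ and $\delta'=\delta+(\chi-1)\zeta\le1$.

**All inner inputs are valid.** Suppose $s\eta\|w_{i-1}\|\le D'$, as holds for $i=1$. Then $\|x_i\|+\eta\|g_0\|\le2D'\le R/B$. Lemma A.2(c) gives $\eta\|u_i\|\le10D'/\delta_*$, so $\|y_i\|\le12D'/\delta_*\le R$. The inner step and Lemma A.2(b) now give

$$
Q_\delta(h_i,u_i)\le0,\qquad Q_{\delta'}(h_i,w_i)\le0. \tag{10}
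$$

By Lemma A.1(a), $\|w_i\|\le4\|u_i\|/\delta_*$. Hence $s\eta\|w_i\|\le D'$, which closes the induction.

**The output is certified.** Let bars and $\mathbb E$ denote averages over $i=1,\dots,n$, and let $u$ be the output. Then $\bar h=\nabla q(x-\eta'u)$. Put

$$
V=\mathbb E\|h_i-\bar h\|^2,\qquad W^2=\frac1n\sum_{i=0}^n\|w_i-\bar w\|^2 .
$$

Since $w_0=0$,

$$
\mathbb E\|w_i\|^2=W^2+(1-\tfrac1n)\|\bar w\|^2,\quad \mathbb E\|w_i-w_{i-1}\|^2\le4W^2,\quad\|w_n\|^2\le2nW^2 .
$$

By (5), $u_i+sw_{i-1}=(x-y_i)/\eta$. The tests of $y_i-\bar y$ therefore give

$$
\mathbb E\langle h_i,u_i+sw_{i-1}\rangle\le(1+s)\langle\bar h,u\rangle .
$$

Splitting $h_i$ into its mean and its fluctuation gives

$$
2s\,\mathbb E\langle h_i,w_i-w_{i-1}\rangle\le4s\sqrt V\,W+2s\sqrt{2/n}\,\|\bar h\|W\le V+\frac{\|\bar h\|^2}n+6s^2W^2 .
$$

Add the first inequality of (10) to $s$ times the second, and average. Using $8s\le\delta'$, we obtain

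$$
\big(1+s-\tfrac1n\big)\|\bar h\|^2-2(1+s)\langle\bar h,u\rangle+X\le0,
$$

where $X=\delta\|\bar u\|^2+s\delta'(1-\frac1n)\|\bar w\|^2+2s^2W^2$.

Since $(1+s)u=\bar u+s\bar w-sw_n/n$, Cauchy–Schwarz gives

$$
(1+s)^2\|u\|^2\le\Big(\frac1\delta+\frac s{\delta'(1-1/n)}+\frac1n\Big)X\le\Big(\frac1\delta+\frac s{\delta'}+\frac2n\Big)X .
$$

Thus $Q_{\delta''}(\bar h,u)\le\|\bar h\|^2/n$, where

$$
\delta''=\frac{1+s}{1/\delta+s/\delta'+2/n}\ge\delta+\frac{s\delta(\delta'-\delta)}{\delta'+s\delta}-\frac2n\ge\delta+3\zeta-\frac2n .
$$

Lemma A.1(c) and $12/n\le\zeta$ finish the proof. ∎

**Proof of Theorem 4.4.** We have $\log F=O(\log^{3/4}N)$. For large $C$, the hypothesis and (2) give $P\le N$, so $m$ is defined. Also $m\le1/\zeta$. Each level multiplies $B$ by at most $\zeta^{-4}$, so the final step has $B\le F$. Its fidelity is $\sigma_m\ge\delta_*$.

*Step length.* Every $k>N_{j+1}$ has $\delta_k<\sigma_j+\chi\zeta$, and hence $\gamma(\delta_k)\le\gamma(\sigma_j)+\sqrt{\chi\zeta}$. By (2),

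$$
\log\frac\eta{\eta_0}\ge\sum_{j=0}^m\gamma(\sigma_j)\log T_j\ge S(M)-4-2\log\frac PM-\sqrt{\chi\zeta}\,\log N\ge\log\frac{384\kappa}\zeta. \tag{11}
$$

Since $G>\epsilon/2$, the chosen length satisfies $\eta\le R/\epsilon\le\kappa/L$. Thus $\eta_0\le\zeta/(12L)$, as Lemma A.2(b) requires. Also $\delta_*G\le\|g_0\|\le2G$, so $\eta\|g_0\|\le R/F$ and the input $0$ is valid.

*Number of epochs.* An abandoned epoch decreases $f$ by at least $\rho R^3/2$. In a completed epoch, put $y=-\eta u$ and $h=\nabla q(y)$. Lemma A.2(c) gives $\|y\|\le R$, and

$$
f(0)-f(y)\ge q(0)-q(y)=\eta\langle h,u\rangle+\tfrac12\langle y,Hy\rangle\ge\tfrac\eta2\|h\|^2 .
$$

There are two cases.

- If $\|h\|\ge\|g_0\|/4$, the decrease is at least $\delta_*^2R\epsilon/(128F)$.
- Otherwise $\|\nabla f(y)\|\le\|g_0\|/4+\zeta\epsilon/12\le\|g_0\|/2$, so the gradient norm halves.

The loss never increases between base points. Hence abandoned epochs and epochs of the first kind number $O(F\zeta^{-3/2}M)$. At any base point where the algorithm does not halt,

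$$
\delta_*\epsilon/2\le\|g_0\|\le\sqrt{2L\Delta}=\epsilon\sqrt{2M\kappa}.
$$

Since $M\le N$ and $\kappa\le N^2$, there are $O(\log N)$ consecutive halving epochs. The algorithm therefore halts within $F^2M$ epochs.

*Budget.* Each level multiplies the number of inner calls by at most $\zeta^{-4}T_j$. One epoch thus makes at most $F\prod_{i\ge j}T_i=FN_j/P$ requests of class $j$, and the whole run makes at most $N_j/F$. The requests of all classes $i\ge j$ number at most $(m+1)N_j/F\le N_j$. So we can reserve the best entries for class $m$, the next ones for class $m-1$, and so on.

Each operation makes at most four tests per inner step and has at least two inner steps. The number of tests in a full epoch is therefore proportional to its number of class-$0$ requests. This gives $O(N)$ forward calls in total. ∎

### A.2 Lower Bound

Notation introduced in this subsection is independent of the algorithm. Fix an integer $K\ge1$, which will be the number of blocks. Put

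$$
\nu=1/\log N,\qquad\omega_j=e^{-j\nu},\qquad\phi_k=\arccos\sqrt{\delta_k}.
$$

Let $J\ge0$ be the least integer with $(J+1)\omega_JN<K$. Then $J\le4\log^2N$. If $J\ge1$, minimality gives $\omega_JN\ge K/(eJ)$.

We say that every entry *carries pole $0$*, and that entry $k$ *carries pole $j\ge1$* if $k<\omega_jN$. At most $\omega_jN$ entries carry pole $j$. A set of entries is *light* if, for each $0\le j\le J$, at most $n_j=\lfloor\omega_j/\omega_J\rfloor$ of its members carry pole $j$.

**Lemma A.6 (One Block).** *There is a finite probability space with the following properties. Let $\mathcal H$ be its space of complex functions, with real inner product $\langle x,y\rangle=\operatorname{Re}\mathbb E[\bar xy]$. There are functions $\lambda,b,c,m_1,\dots,m_N$ such that:*

(a) *Pointwise, $|b|=|c|=1$, $|m_k-1|^2\le1-\delta_k$, and $1\le\lambda\le\Lambda$, where $\log\Lambda\le S(K)+O(\log\log N)$.*

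(b) *$\langle c,b/\lambda\rangle\ge1/8$.*

(c) *For every light set $W$, the vector $c$ is orthogonal to*

$$
X_W=\operatorname{span}_{\mathbb R}\Big\{m_{k_0}b\prod_{k\in W'}(m_k\lambda):\ k_0\in W,\ W'\subseteq W\Big\}.
$$

*Proof.* For $1\le j\le J$, put

$$
\beta_j=\frac{e^{-\nu}}\pi\phi_{\lceil\omega_jN\rceil},\qquad\omega'_j=\omega_je^{\beta_j\nu},\qquad A_j(z)=\frac{1+z/\omega'_j}{1+z/\omega_j}.
$$

Let $z_*=\omega_J/(12(J+1))$, and let $I_k$ be the set of $j\in\{1,\dots,J\}$ whose pole is not carried by entry $k$. Define

$$
\lambda(z)=\frac{1-z^2/z_*^2}{1-z^2}\prod_{j=1}^JA_j(z)A_j(-z),\qquad m_k(z)=\cos\phi_k\prod_{j\in I_k}\frac{A_j(z)}{A_j(-z)},
$$

$$
b(z)=\prod_{j=1}^J\frac{\omega'_j-z}{\omega'_j+z},\qquad\Theta(z)=\frac{z_*-z}{z_*+z}\prod_{j=0}^J\Big(\frac{\omega_j-z}{\omega_j+z}\Big)^{n_j}.
$$

Restrict these functions to the axis $z=iy$, and put $c=\bar\Theta$ there. Then $|b|=|c|=1$. For now, give the axis the Poisson measure $z_*\,dy/(\pi(z_*^2+y^2))$. Any rational function that is bounded on the right half-plane then has mean equal to its value at $z_*$.

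*Range of $\lambda$.* The zeros and poles interlace:

$$
z_*\le\omega_J\le\omega'_J\le\omega_{J-1}\le\dots\le\omega'_1\le\omega_0=1 .
$$

Pairing each zero with the next pole writes $\lambda(iy)$ as a product of positive nondecreasing functions of $|y|$. So $1\le\lambda\le\Lambda$, where $\Lambda=z_*^{-2}\exp(-2\nu\sum_j\beta_j)$. Since $\gamma(\delta_k)=2-2\phi_k/\pi$,

$$
\log\Lambda\le2\log(12(J+1))+J\nu^2+\nu\sum_{j=1}^J\gamma(\delta_{\lceil\omega_jN\rceil}).
$$

The last term vanishes if $J=0$. Otherwise it is a Riemann sum of a monotone function, and it lies within $\nu$ of $\int_{\omega_JN}^N\gamma(\delta_{\lceil x\rceil})\,dx/x$. The bounds on $J$ and $\omega_JN$, together with (2), give the claimed bound on $\Lambda$.

*Accuracy of $m_k$.* For $y\ne0$, put $\varphi(u)=1/(2\cosh(u-\log|y|))$. Then $\int_{\mathbb R}\varphi=\pi/2$ and $|(\log\varphi)'|\le1$. Therefore

$$
|\arg A_j(iy)|=\int_{\omega_j}^{\omega'_j}\frac{|y|\,dt}{t^2+y^2}=\int_{-j\nu}^{-j\nu+\beta_j\nu}\varphi\ \le\ \beta_je^\nu\int_{-j\nu}^{-(j-1)\nu}\varphi .
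$$

For $j\in I_k$ we have $\lceil\omega_jN\rceil\le k$, so $\beta_je^\nu\le\phi_k/\pi$. These arguments thus sum to at most $\phi_k/2$. Since $A_j(-iy)=\overline{A_j(iy)}$, we get $|m_k|=\cos\phi_k$ and $|\arg m_k|\le\phi_k$. The same holds at $y=0$. Hence $|m_k-1|\le\sin\phi_k$, which completes (a).

*Orthogonality.* The function $m_kb$ has no poles in the right half-plane, because $b$ cancels those at $\omega'_j$. The only possible poles of $m_k\lambda$ there are simple poles at the $\omega_j$ carried by entry $k$. If $W$ is light and $x\in X_W$, then $\Theta x$ is bounded on the right half-plane and vanishes at $z_*$. This proves (c).

*Overlap.* The function $\Theta b/\lambda$ is also bounded on the right half-plane. Its value at $z_*$ is

$$
\frac{1-z_*^2}4\prod_{j=0}^J\Big(\frac{\omega_j-z_*}{\omega_j+z_*}\Big)^{n_j}\prod_{j=1}^J\frac{\omega'_j-z_*}{\omega'_j+z_*}\cdot\frac{1-z_*^2/\omega_j^2}{1-z_*^2/(\omega'_j)^2}.
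$$

Apart from the factor $1/4$, index $j$ contributes at most $n_j+2\le3\omega_j/\omega_J$ factors, each at least $1-2z_*/\omega_j$. The value is thus at least $\frac14(1-6(J+1)z_*/\omega_J)=1/8$. This proves (b).

Finally, (b) and (c) involve the means of finitely many bounded real functions. By Carathéodory's theorem, some finitely supported probability measure on the axis has the same means. We use that measure. ∎

We now chain $K$ blocks. Fix smooth nondecreasing functions $\Psi$ and $\Phi$ as follows.

- $\Psi=0$ on $(-\infty,0]$, and $\Psi=1$ on $[1/16,\infty)$.
- $\Phi\ge0$ and $\Phi'\le1$, with $\Phi'=1$ on $[-2,2]$ and $\Phi'=0$ outside $[-3,3]$.

On $\mathcal H^K$, put $t_i=\langle c,x_i\rangle$, $r_i=\langle b,x_i\rangle$ and $t_0=1$. Define

$$
\bar f(x)=\sum_{i=1}^K\Big[\tfrac12\langle x_i,\lambda x_i\rangle-\Psi(t_{i-1})\Phi(r_i)\Big].
$$

Its block gradients are

$$
\nabla_i\bar f=\lambda x_i-\alpha_ib-\xi_ic, \tag{12}
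$$

where $\alpha_i=\Psi(t_{i-1})\Phi'(r_i)\in[0,1]$, $\xi_i=\Psi'(t_i)\Phi(r_{i+1})\ge0$ for $i<K$, and $\xi_K=0$.

**Lemma A.7 (The Chain).** *For an absolute constant $C_1$, the function $\bar f$ has initial gap at most $C_1K$, a $(\Lambda+C_1)$-Lipschitz gradient and a $C_1$-Lipschitz Hessian. If $t_K=0$, then $\|\nabla\bar f(x)\|>1/32$.*

*Proof.* The coupling terms and their first three derivatives are bounded, and each block appears in at most two of them. This gives the first three claims.

Suppose $t_K=0$ and $\|\nabla\bar f(x)\|\le1/32$. Let $i$ be the first index with $t_i<1/16$, so that $\Psi(t_{i-1})=1$. Put $p_0=\mathbb E[1/\lambda]$ and $p_1=\langle c,b/\lambda\rangle$. Then $1/8\le p_1\le p_0\le1$. Dividing (12) by $\lambda$ and pairing with $c$ and $b$ gives

$$
|t_i-\alpha_ip_1-\xi_ip_0|\le\tfrac1{32},\qquad|r_i-\alpha_ip_0-\xi_ip_1|\le\tfrac1{32}.
$$

The first inequality gives $\xi_ip_0\le3/32$. The second then gives $|r_i|\le2$, so $\alpha_i=1$. Hence $t_i\ge1/8-1/32>1/16$, a contradiction. ∎

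**Proof of Theorem 4.5.** We first use the loss $\bar f(U^\top x)$, where $U:\mathcal H^K\to\mathbb R^d$ is an isometry built during the run. A call with entry $k$ is answered by $U(m_k\nabla\bar f(U^\top x))$, with $m_k$ multiplying every block. This satisfies (1) by Lemma A.6(a).

*Revealed subspaces.* Maintain a current block $i$, a light set $W$, and the subspace

$$
E=\mathcal H^{i-1}\oplus X_W\oplus\{0\}.
$$

Initially $i=1$ and $W=\emptyset$. When entry $k$ is spent, add it to $W$. If $W$ is no longer light, declare the block complete, increase $i$, and empty $W$.

At any point of $E$ we have $t_i=0$, by Lemma A.6(c). By (12), the later block gradients vanish, and block $i$ has gradient $\lambda x_i-\alpha_ib$. Its product with $m_k$ lies in $X_{W\cup\{k\}}$. So the answer at a point of $E$ lies in the updated subspace.

Each completed block uses, for some $j$, more than $\omega_j/\omega_J$ entries that carry pole $j$. For a given $j$ this can happen at most $\omega_JN$ times. Thus at most $(J+1)\omega_JN<K$ blocks are completed, and $t_K=0$ on $E$ throughout.

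*Resisting oracle.* Define $U$ only on the current subspace $E$. Whenever $E$ grows, map its new orthogonal directions to vectors orthogonal to the existing range and to all query points so far, including the current one. At the end, extend $U$ in the same way, treating the output as a further query. This is possible when $d$ exceeds $\dim\mathcal H^K$ plus the total number of calls plus one.

For the final $U$, every query $x$ has $U^\top x$ in the subspace that was current when it was made. All forward and backward answers are therefore determined when they are given, and they agree with the final loss. By Lemma A.7, the output has gradient norm greater than $1/32$.

*Scaling.* Apply this construction to $f(x)=\mu\ell^2\bar f(U^\top x/\ell)$, where $\mu\ell=32\epsilon$ and $C_1\mu/\ell=\rho$. Then $\mu=\Theta(\sqrt{\rho\epsilon})$. Take $K=\lfloor\Delta/(C_1\mu\ell^2)\rfloor$, which is positive and of order $M$ when $M\ge C'$.

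The gap and Hessian conditions hold, and the output has gradient norm greater than $\epsilon$. Since $S(K)=S(M)+O(1)$, Lemma A.6(a) and the hypothesis give $\mu(\Lambda+C_1)\le L$ for large $C'$. ∎

### A.3 Corollaries

**Proof of Corollary 4.6.** For the upper bound, take $M=1$, $\kappa=L/\mu$, $q=f$ and $R=\infty$. Omit the tests and the halting rule. The step lemmas remain valid because the model is exact and $H\succeq0$. By (11), the budget pays for one step of length $\eta=32/\mu$ from $0$. With $h=g_0-\eta Hu$,

$$
0\le\langle h,u\rangle\le\|g_0\|\|u\|-\eta\mu\|u\|^2 .
$$

Hence $\|h\|\le2\|u\|\le\|g_0\|/16$.

For the lower bound, normalize $\mu=1$ and take $K=1$. Use $\frac12\langle x,\lambda x\rangle-\langle b,x\rangle$ in place of $\bar f$. After embedding, add $\frac12\|x-UU^\top x\|^2$ and report its gradient exactly. That gradient depends only on the part of $U$ already defined. The resulting Hessian has spectrum in $[1,\Lambda]$, and the initial gradient has norm $1$. The block component $x$ of the output is orthogonal to $c$, so

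$$
\|\lambda x-b\|\ge\|x-b/\lambda\|\ge\langle c,b/\lambda\rangle\ge1/8 .
$$

Finally, the hypothesis and Lemma A.6(a) give $\Lambda\le L$. ∎

**Proof of Corollary 5.1.** Write $\gamma=\gamma(\delta)$. For $N\ge M$, the first $N$ calls satisfy

$$
S(M)=\gamma\log\min\{\tau,N/M\}+2\log\max\{1,N/(\tau M)\}+O(1).
$$

The main term has slope at least $1$ in $\log N$. It equals $\log\kappa$ at

$$
N=M\sqrt\kappa\,\min\{\tau,\kappa^{1/\gamma}\}^{1-\gamma/2}.
$$

Apply both theorems, noting that $1-\gamma/2=\arccos(\sqrt\delta)/\pi$. To follow the prescribed periodic order, wait for the next exact slot whenever an exact call is requested. The run then takes at most $2N$ slots. ∎

**Proof of Corollary 5.2.** Here $2\log(N/M)=\log\kappa+o(\log N)$ and $\log(N/M)=(1/7+o(1))\log N$. By (2),

$$
S(M)=\log\kappa-\int_M^N\big(2-\gamma(\delta_{\lceil x\rceil})\big)\frac{dx}x+o(\log N).
$$

Because the budget is sorted, the integral is $o(\log N)$ exactly when the stated condition holds. Repeating each entry $p\le M$ times increases $S(M)$ by between $\log p-O(1)$ and $2\log p+O(1)$. The two directions now follow from Theorems 4.4 and 4.5. ∎
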